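# How close can target encoding get to the oracle?

Claude

*Autonomous unpublished manuscript*

### Minimax regret at every level size, and the price of popularity dependence

## Abstract

A target encoder predicts a label from the label counts of a categorical feature. Hernández (2026) showed that, for a binary target, simple encoders asymptotically match the Bayes oracle on levels seen at most once. We determine how closely the oracle can be matched on all levels together. With $N$ training rows and a binary target, the minimax regret in log-loss has order $N^{-2/3}$ when the target rates are i.i.d. and independent of popularity (exchangeability). With no assumption it has order $N^{-1/2}$. With $d$ classes and at most $M$ levels, the two orders are $\min\{M/N,N^{-2/(d+1)}\}$ and $\min\{M/N,N^{-2/(d+2)}\}$. The upper and lower bounds hold for every $N$ and differ by a constant that depends only on $d$. One explicit encoder attains both powers of $N$, for any number of levels and without being told whether exchangeability holds.

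## 1 Introduction

Identifiers such as users, devices and products give categorical features whose levels range from the very frequent to the never seen. Target encoding summarises each level by an estimate of its label distribution (Micci-Barreca, 2001). The natural benchmark is the Bayes oracle, which knows the population and uses the best function of a level's label counts.

Hernández (2026) found where simple encoders reach this benchmark for a binary target. Under exchangeability, a beta prior with the right mean and variance is the oracle on levels seen at most once. Marginal likelihood recovers that beta asymptotically if no level is seen more than twice (Propositions 1 and 3 of that paper). Without exchangeability, a Robbins correction is asymptotically exact on the same levels (Corollary 4 there).

These guarantees do not cover the whole loss. If $N$ levels are equally popular and the beta misses the third moment of the prior, its regret stays bounded away from zero. With three or more classes, the Dirichlet analogue can already fail on levels seen once. Three questions remain.

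- (a) Can an encoder match the oracle at all level sizes, uniformly over populations, and at what rate?
- (b) How much does dependence between popularity and the target cost?
- (c) Must the encoder know whether there is such dependence?

**Popularity costs as much as one more class.** Theorems 1 and 2 answer (a) and (b). When the number of levels is unrestricted, the minimax regret has the following exact order.

| | exchangeable conditionals | arbitrary population |
|---|---|---|
| binary target | $N^{-2/3}$ | $N^{-1/2}$ |
| $d$ classes | $N^{-2/(d+1)}$ | $N^{-2/(d+2)}$ |

The answer to (c) is no: one encoder attains both columns.

**What is and is not new.** The model, the oracle and the shift from size $n$ to size $n+1$ are taken from Hernández (2026), and the shift goes back to Good (1953) and Robbins (1956). Several tools are standard:

- leave-one-out analysis of log-loss (Forster and Warmuth, 2002);
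- higher-order kernels in empirical Bayes (Singh, 1979), built here by repeated twicing (Stuetzle and Mittal, 1979);
- progressive mixtures (Vovk, 1990; Yang, 2000; Catoni, 2004);
- the hypercube lower bound (Assouad, 1983).

To our knowledge, the two rates and their simultaneous attainment are new.

**Contributions.** (1) Finite-sample regret bounds for a plain and a smoothed Robbins rule, valid for conditionals anywhere in the simplex (Section 4). (2) An information inequality that bounds the cost of dropping rows and of merging level sizes (Section 5). (3) The adaptive encoder and matching lower bounds (Section 6).

**Scope and organisation.** The paper is theoretical and concerns prediction only. Section 2 discusses earlier work, Section 3 fixes notation, and Section 7 lists limitations. All proofs are in Appendix A.

## 2 Related work

**Competitive distribution estimation.** The closest rate results concern the popularities themselves. Acharya et al. (2013) and Orlitsky and Suresh (2015) obtain regret $\tilde O(N^{-1/2})$ from smoothed Good–Turing estimators. Han et al. (2025) prove regret $O(\min\{M/N,N^{-2/3}\}\log^{14}(NM))$ against the permutation-invariant oracle for nonparametric maximum likelihood under Poisson sampling. This matches a lower bound of Orlitsky and Suresh up to logarithms. Falahatgar et al. (2020) study competitive smoothing for $n$-gram models. Our estimand is the conditional law of the label. Our bounds hold at a fixed sample size, have no logarithmic factor, and allow infinitely many levels.

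**Empirical Bayes.** Regret bounds for normal and Poisson means under squared loss are given by Jiang and Zhang (2009) and Polyanskiy and Wu (2021). Brown et al. (2013) smooth Robbins' rule in the Poisson model. Here the units have unequal and possibly informative sample sizes, and the loss is unbounded near the boundary of the simplex.

**Learning populations of parameters.** Tian et al. (2017), Vinayak et al. (2019) and Lee and Kennedy (2026) estimate a binomial mixing law, which an encoder need not do. Li and Yang (2026) bound the squared-loss regret that remains when every unit has $n$ labels, so that the moment of order $n+1$ is unidentified. In our model the test row is drawn like the training rows, which limits the weight of such levels.

## 3 Setup

**Levels and conditionals.** The feature $X$ takes values in a countable set, and the label $Y$ takes one of $d\ge2$ values. Level $x$ has popularity $p_x=P(X=x)$ and conditional $q_x=(P(Y=y\mid X=x))_y$. The training data are $N$ i.i.d. rows. We consider two models.

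- In the *general model*, $(p_x,q_x)_x$ is fixed and arbitrary.
- In the *exchangeable model*, $(p_x)$ is fixed and arbitrary, and the $q_x$ are i.i.d. from an arbitrary prior $\pi$. Expectations include this draw.

An encoder computes from the training data a probability vector $r_x$ for every level. Its excess cross-entropy is
$$\mathrm{eCE}(r)=\mathbb E\sum_xp_x\,\mathrm{KL}(q_x\|r_x).$$

**The augmented sample.** Append the test row $(X,Y)$ to the training data, and let $k_x$ be the size of level $x$ among these $N+1$ rows. Given all the sizes, $X=x$ with probability $k_x/(N+1)$. Given also the conditionals, the levels carry independent i.i.d. label sequences, and $Y$ is the last label of level $X$. An encoder asked to predict for a level knows all the augmented sizes, since it can add one to that level's training count.

**The oracle.** A *rule* maps a count vector $z\in\mathbb N^d$ to a probability vector. Write $|z|=\sum_yz_y$, let $e_y$ be the unit vectors, and let $\mathrm{Mult}(z;q)$ be the multinomial probability of $z$ in $|z|$ trials. Put
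$$R_n(r;q)=\sum_{|z|=n}\mathrm{Mult}(z;q)\,\mathrm{KL}(q\|r(z)),\qquad R_n(\pi)=\min_r\mathbb E_{q\sim\pi}R_n(r;q).$$
The posterior mean attains the minimum, so $R_n(\pi)=I(q;Y\mid Z)$, where $Z$ counts $n$ earlier labels.

Let $w_n=P(k_X=n+1)$, and let $\pi_n^*$ be the law of $q_X$ given $k_X=n+1$. The oracle $r^*$ predicts a level seen $n$ times by its posterior mean under $\pi_n^*$. It is the best rule for the population. We study
$$\mathrm{Reg}(r)=\mathrm{eCE}(r)-\mathrm{eCE}(r^*),\qquad \mathrm{eCE}(r^*)=\sum_nw_nR_n(\pi_n^*).$$
In the exchangeable model $\pi^*_n=\pi$. The regret *on* a set of sizes is the contribution of the event that the test level has such a size.

**Notation.** Constants in $\lesssim$ and $\asymp$, and constants called $C$ or $c$, depend only on $d$. Let $H(q,r)=\|\sqrt q-\sqrt r\|_2$. For $|z|=n$, define the add-one rule and the deviance by
$$b_y(z)=\frac{z_y+1}{n+d},\qquad V(z,q)=n\,\mathrm{KL}(z/n\,\|\,q),$$
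with $V=0$ if $n=0$.

**Lemma 1 (Standard bounds).**

1. $R_n(b;q)\le(d-1)/(n+1)$.
2. If $Z$ counts $n$ draws from $q$, then $\mathbb Ee^{V(Z,q)/2}\le2^{d-1}$.
3. $(n+1)H^2(q,b(z))\lesssim1+V(z,q)$.
4. If $\min_yr_y\ge\alpha>0$, then $\mathrm{KL}(q\|r)\lesssim H^2(q,r)\log\big(e+H^2(q,r)/\alpha\big)$.

## 4 Robbins rules at one level size

### 4.1 Small levels need no smoothing

Let $F_u$ be the number of training levels with count vector $u$. The *plain Robbins rule* is
$$r_y(z)\propto(z_y+1)(F_{z+e_y}+1).$$

**Proposition 1 (Plain rule).** In both models, the regret of this rule on levels seen $n$ times is at most
$$\frac{n+d}{N+1}\binom{n+d-1}{d-1}.$$

For a binary target the bound is $(n+1)(n+2)/(N+1)$. The levels seen at most once therefore cost at most $8/(N+1)$, for every population and every $N$. The bound grows too quickly in $n$ to give the minimax rate, because the rule estimates each count vector separately.

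### 4.2 Smoothing across count vectors

Consider a group of $m$ levels, each supplying the count vector $U_x$ of $n+1$ labels. Assume $n\ge1$ and $1\le m\le n^{4d+4}$. Independent fair coins split the group into two folds. We fit a rule for $|z|=n$ on one fold and use it on the other. Set
$$D=(n+1)^{(d-1)/2},\qquad T=(m/D)^{1/(16d+56)},\qquad s=14d+60,\qquad \alpha=T^{-s}/n.$$
Then $T^4\le n$. Let $T_0$ be a large constant depending only on $d$. If $T<T_0$, the fitted rule is $b$.

Otherwise fix $z$, let $*$ be a class with the largest count, and put $\zeta_y=z_y+1$. For $y\ne*$ define
$$\beta_y=\frac{\zeta_y}{\zeta_*},\qquad t_y=\frac{q_y}{\beta_yq_*},\qquad L_y=\Big\lceil\frac{\sqrt{\zeta_y}}{T^2}\Big\rceil,\qquad A_y=\frac1{L_y}\sum_{i=0}^{L_y-1}t_y^i,$$
and let
$$K(q)=\prod_{y\ne*}\big[1-(1-A_y^2)^s\big].$$
The total degree of $K$ in $t=(t_y)$ is at most $2sd\sqrt{n+1}/T^2<z_*$. Hence $q_y\,\mathrm{Mult}(z;q)K(q)$ is a homogeneous polynomial in $q$ of degree $n+1$. For every class $y$, including $*$, there are thus unique coefficients $\hat P_y(u)$ with
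$$q_y\,\mathrm{Mult}(z;q)K(q)=\sum_{|u|=n+1}\hat P_y(u)\,\mathrm{Mult}(u;q).$$

The *smoothed Robbins rule* at $z$ is computed as follows.

1. Put $\hat g_y=2\sum_x\hat P_y(U_x)$, summing over the fitting fold, and let $\tilde r_y\propto\max\{\hat g_y,0\}$.
2. If $\hat g_*\le0$ or $nH^2(\tilde r,b(z))>T^2$, replace $\tilde r$ by $b(z)$.
3. Return $\hat r_y(z)=(1-d\alpha)\tilde r_y+\alpha$.

The factor $K$ is very close to $1$ for conditionals that could plausibly have produced $z$. It also spreads the coefficients over many count vectors, which lowers the variance.

**Proposition 2 (Smoothed rule).** Fix any $q_1,\dots,q_m$, and let $\hat r_{-x}$ be fitted on the fold that does not contain $x$. Then
$$\sum_{x=1}^m\mathbb ER_n(\hat r_{-x};q_x)\le\min_r\sum_{x=1}^mR_n(r;q_x)+\frac Cn\min\{m,\ m^{1/8}D^{7/8}\}.$$

## 5 Pooling across level sizes

To put levels of different sizes in one group, we drop some of their rows and ignore their exact sizes. Each step loses information about the test label, and one inequality bounds both losses. For a discrete variable $Y$ and a latent variable $X$, define
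$$\sigma^2(Y)=\sum_y\inf_{c\ge0}\big\|\sqrt{P(Y=y\mid X)}-c\big\|_{L^6}^2.$$

**Lemma 2 (Two weak signals).** If $Y$ and $Y'$ are discrete and independent given $X$, then $I(Y;Y')\le C\sigma^2(Y)\sigma^2(Y')$, where $C$ is absolute.

This is in the spirit of the bound on information contraction by Hellinger diameter of Ordentlich and Polyanskiy (2022). Using moments in place of a diameter avoids a truncation and the logarithm it would cost.

**Lemma 3 (Dropping a row).** For every prior $\pi$ and every $n$,
$$0\le R_n(\pi)-R_{n+1}(\pi)\lesssim(n+1)^{-2}.$$

**Lemma 4 (Merging sizes).** Work in the general model. Let $\lambda$ be an integer with $C\le\lambda\le N/4$, and let $0<h\le1$. Partition $(\lambda,2\lambda]$ into intervals $B$ of at most $\lceil h\sqrt\lambda\rceil$ integers, and fix integers $\lambda/2\le n_B<\min B$. When $k_X\in B$, let $Z$ count the first $n_B$ labels of the test level. Then
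$$\sum_BP(k_X\in B)\,I(Y;k_X\mid Z,\,k_X\in B)\lesssim h^2/\lambda.$$

Lemma 4 assumes no smoothness in the relation between $p_x$ and $q_x$. The binomial noise in the sizes supplies what is needed.

## 6 The minimax regret

### 6.1 One encoder for both models

Put $k_0=\lceil N^{1/(3d+3)}\rceil$ and $\Lambda=N^{2/(d+2)}$. Divide the augmented sizes into *blocks* $(\lambda,2\lambda]$, for $\lambda=k_0,2k_0,4k_0,\dots$ with $\lambda\le N^{2/3}$. For $N$ below a constant depending on $d$, use no blocks. Levels with $k_x\le k_0$ get the plain Robbins rule. All other levels outside the blocks get the add-one rule.

Assign the levels to two folds by independent fair coins. In the block $(\lambda,2\lambda]$ put
$$j=1+\lfloor\lambda^{3/2}N^{-1/2}\rfloor.$$
Two experts make a prediction for each level $x$ of the block, and neither uses the last $j$ labels of $x$. Each expert chooses a group and a number $n$. It fits the smoothed rule on the first $n+1$ labels of the group's members in the other fold, and evaluates it on the first $n$ labels of $x$.

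- **Pooled expert.** The group is $\{x':k_{x'}\ge k_x\}$, and $n=k_x-j$.
- **Local expert.** If $\lambda\le\Lambda$, put $h=(\lambda/\Lambda)^{2/3}$. Cut the block into intervals of $\lceil h\sqrt\lambda\rceil$ integers, the last possibly shorter. For $k_x\in B$, the group is $\{x':k_{x'}\in B\}$, and $n=n_B=\min B-j$. If $\lambda>\Lambda$, this expert instead applies $b$ to the first $k_x-j$ labels.

For large $N$ we have $n\ge\lambda/2$ and $m\le N+1\le(k_0/2)^{4d+4}$, so Proposition 2 applies.

The experts are combined separately in each fold of each block. Go through its levels in a fixed order, and through the last $j$ labels of each level in order. Before each label, form the weighted average of the level's two expert predictions. The weights start equal. After seeing label $y$ at level $x$, multiply each expert's weight by its probability for $y$ raised to the power $k_x/(2\lambda)$, and renormalise. The encoding $r_x$ is the mean of the $j$ averages formed at $x$.

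The value $r_x$ never uses the last label of $x$. It is therefore computable from the training data when $x$ is the test level. Averaging over the coins gives a deterministic encoder with no larger loss, by convexity.

**Theorem 1 (Upper bounds).** For every $N\ge1$ and any number of levels, this encoder satisfies:

1. $\mathrm{Reg}(r)\le CN^{-2/(d+1)}$ for every $(p_x)$ and $\pi$ in the exchangeable model;
2. $\mathrm{Reg}(r)\le CN^{-2/(d+2)}$ for every population in the general model.

On levels seen $n<k_0$ times it also satisfies the bound of Proposition 1.

Part 2 extends to any joint law of the pairs $(p_x,q_x)$, because revealing the realised population only strengthens the oracle.

### 6.2 No encoder has a better rate

**Theorem 2 (Lower bounds).** Let $M,N\ge1$. For every encoder, even one that is told the popularities:

1. some exchangeable population with at most $M$ levels has $\mathrm{Reg}\ge c\min\{M/N,N^{-2/(d+1)}\}$;
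2. some population in the general model with at most $M$ levels has $\mathrm{Reg}\ge c\min\{M/N,N^{-2/(d+2)}\}$.

**Corollary 1 (Minimax regret).** Over populations with at most $M\le\infty$ levels,
$$\inf_r\sup\mathrm{Reg}(r)\asymp\begin{cases}\min\{M/N,\ N^{-2/(d+1)}\}&\text{in the exchangeable model,}\\[2pt] \min\{M/N,\ N^{-2/(d+2)}\}&\text{in the general model.}\end{cases}$$

**Remark 1 (Where the exponents come from).** The following count is only a guide to the proofs. There are at most about $N/\lambda$ levels of size about $\lambda$. Such a level resolves about $\lambda^{(d-1)/2}$ values of $q$, and about $\lambda^{d/2}$ values of the pair $(p,q)$. The prior can be learned while the levels outnumber these values. Learning stops at $\lambda=N^{2/(d+1)}$ in the first case and at $\lambda=N^{2/(d+2)}$ in the second. At that size the oracle's advantage has order $1/\lambda$.

## 7 Discussion

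**The hard levels are of intermediate size.** Any bounded range of sizes costs $O(1/N)$, and very large levels estimate their own conditionals. For a binary target, the worst-case regret comes from sizes near $\sqrt N$, or near $N^{2/3}$ under exchangeability.

**Unidentified moments cost little in total.** Proposition 5 of Hernández (2026) shows that the oracle cannot be learned at the largest observed level size. Theorem 1 is consistent with this. That obstruction concerns the regret given a size, whereas the loss also weights each size by its test probability.

**Limitations.**

- The number of classes is fixed, and the constants are large. The encoder is designed to establish the rates, and we have not tested it on data.
- We do not show that nonparametric maximum likelihood attains these rates.
- In the general model the benchmark is the best function of a level's own counts, as in Hernández (2026). We do not treat stronger oracles.

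## Appendix A. Proofs

Write $\psi(v)=v\log v-v+1$ and $\chi(v)=v-1-\log v$. We use the elementary bound
$$|\log v|\lesssim\sqrt{\chi(v)}+\chi(v)\qquad(v>0).\tag{1}$$

### A.1 Section 3

**Proof of Lemma 1.** For part 1, use $\mathrm{KL}(q\|b)\le\sum_yq_y^2/b_y-1$ and $\mathbb E[q_y/(Z_y+1)]\le1/(n+1)$.

Part 2 is the case $\theta=1/2$ of Agrawal (2020, Theorem I.3), which states that $\mathbb Ee^{\theta V}\le(1-\theta)^{-(d-1)}$ for all $n$, $q$ and $0\le\theta<1$.

Part 3 is trivial for $n=0$. Otherwise combine $nH^2(z/n,q)\le V$ with $H^2(z/n,b)\le\|z/n-b\|_1\le2d/(n+d)$.

For part 4, write $\mathrm{KL}(q\|r)=\sum_yr_y\psi(q_y/r_y)$. Then use $\psi(v)\lesssim(\sqrt v-1)^2\log(e+v)$ and $q_y/r_y\le2+2H^2(q,r)/\alpha$. ∎

### A.2 Section 4

**Proof of Proposition 1.** Fix the augmented sample, and let $F^+_u$ count its levels with count vector $u$. Say that a row has *context* $z$ if the other rows of its level have count vector $z$. The number of rows with context $z$ and label $y$ is $c_y=(z_y+1)F^+_{z+e_y}$. Put $c=\sum_yc_y$.

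Deleting such a row lowers $F^+_{z+e_y}$ by one and leaves the other $F^+_{z+e_{y'}}$ unchanged. For $|z|=n$, the rule fitted to the remaining rows thus gives the deleted label probability
$$\frac{c_y}{c+n+d-(z_y+1)}\ge\frac{c_y}{c+n+d}.$$
Every fixed rule, including the oracle, has total log-loss at least $\sum_yc_y\log(c/c_y)$ on the rows with context $z$. The leave-one-out loss exceeds this by at most $c\log(1+(n+d)/c)\le n+d$. Sum over the $\binom{n+d-1}{d-1}$ contexts, take expectations, and use the exchangeability of the $N+1$ rows. ∎

**Proof of Proposition 2.** If $T<T_0$, then $m\lesssim D$ and Lemma 1(1) suffices. Assume $T\ge T_0$, so that $m\ge D$. The implicit constants below do not depend on $T_0$.

*Step 1: reduction to count vectors.* Let $S$ be one fold, and let $\hat r$ be fitted on the other. For $|z|=n$ put
$$f=\sum_x\mathrm{Mult}(z;q_x),\qquad g=\sum_xq_x\,\mathrm{Mult}(z;q_x).$$
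Let $f^S,g^S$ be twice the corresponding sums over $x\in S$, and let $q^S=g^S/f^S$. Terms with zero weight are omitted throughout. Then
$$\sum_{x\in S}R_n(\hat r;q_x)=\min_r\sum_{x\in S}R_n(r;q_x)+\frac1{2n}\sum_zJ_z,\qquad J_z=nf^S\,\mathrm{KL}(q^S\|\hat r(z)).$$
The minima for the two folds add up to at most the minimum for the whole group. It therefore suffices to prove
$$\sum_z\mathbb EJ_z\lesssim mT^{11-s}+DT^{2d+7},\tag{2}$$
since both terms on the right equal $m^{1/8}D^{7/8}$.

For fixed $z$, let $\langle\cdot\rangle$ denote the average over $q=q_x$ with weights $\mathrm{Mult}(z;q_x)/f$, and write $V=V(z,q)$. By construction $\hat r_y\ge\alpha$ and $nH^2(\hat r,b)\lesssim T^2$. Lemma 1(3,4) then gives $n\,\mathrm{KL}(q\|\hat r)\lesssim T^3(1+V)^2$. By convexity,
$$J_z\lesssim fT^3\langle(1+V)^2\rangle.\tag{3}$$

Call $z$ *good* if $\langle e^{V/2}\rangle\le e^T$. For any other $z$,
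$$\langle(1+V)^2\rangle\lesssim\langle e^{V/2}\rangle^{1/2}\le e^{-T/2}\langle e^{V/2}\rangle.$$
Lemma 1(2) gives $\sum_zf\langle e^{V/2}\rangle\lesssim m$. These $z$ thus contribute at most $CmT^3e^{-T/2}$, which (2) allows. Until the last line of the proof, fix a good $z$.

*Step 2: pointwise bounds.* Let $\mathrm{Mult}(z;q)>0$ and $\rho_y=nq_y/\zeta_y$. In
$$V=\sum_y\Big[nq_y-z_y+z_y\log\frac{z_y}{nq_y}\Big],$$
the term for $y$ is at least $(\sqrt{nq_y}-\sqrt{z_y})^2$. Hence $|\rho_y-1|\lesssim(1+V)/\sqrt{\zeta_y}$. It follows that for $y\ne*$,
$$q_y\lesssim(1+V)\frac{\zeta_y}n,\qquad|q_y-\beta_yq_*|=\frac{\zeta_y}n|\rho_y-\rho_*|\lesssim(1+V)\frac{\sqrt{\zeta_y}}n.\tag{4}$$

The term for $*$ equals $z_*\chi(nq_*/z_*)$, and $z_*\ge n/d$. So (1) gives $|\log\rho_*|\lesssim(1+V)/\sqrt n$. Since $t_y=\rho_y/\rho_*$, we obtain
$$1-\varepsilon_y\le t_y\le e^{\varepsilon_y},\qquad\varepsilon_y=C(1+V)/\sqrt{\zeta_y}.$$
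Put $v=(1+V)/T^2$. For integers $0\le i\le(2s+1)(L_y-1)$ we have $i\varepsilon_y\lesssim v$, and so $1-Cv\le t_y^i\le e^{Cv}$. In particular $|1-A_y^2|\lesssim ve^{Cv}$. With $\Gamma=e^{C_1v}$ for a suitable constant $C_1$, this yields
$$|K-1|\lesssim v^s\Gamma,\qquad t^i:=\prod_{y\ne*}t_y^{i_y}\le\Gamma\quad\text{if all }0\le i_y\le(2s+1)(L_y-1).\tag{5}$$

*Step 3: averages.* Take $T_0$ large enough that $C_1/T^2\le1/8$. On $\{V\le8T\}$ we have $\Gamma\lesssim1$. Since $z$ is good, $\langle e^{V/4}\mathbf 1\{V>8T\}\rangle\le e^{-T}$. Splitting at $V=8T$ and using (4) gives, for $0\le k\le s+1$ and $y\ne*$,
$$\langle(1+V)^k\Gamma\rangle\lesssim T^k,\qquad\langle q_y\Gamma\rangle\lesssim\langle q_y\rangle+e^{-T}\zeta_y/n.\tag{6}$$

Let $\bar q=\langle q\rangle=g/f$. By convexity and Lemma 1(3), $nH^2(\bar q,b)\lesssim T$. As $b_*\ge1/d$ and $n\ge T^4$, it follows that $\bar q_*\gtrsim1$, that is, $g_*\asymp f$. Put $\omega_y=g_y/g_*$. Averaging (4) gives
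$$|\omega_y-\beta_y|\lesssim T\sqrt{\zeta_y}/n.\tag{7}$$

Call $y\ne*$ *wide* if $\zeta_y>T^4$, and *narrow* otherwise.

- If $y$ is wide, then $L_y\ge2$ and $\omega_y\asymp\beta_y\asymp\zeta_y/n$.
- If $y$ is narrow, then $L_y=1$ and $\omega_y,\beta_y\lesssim T^4/n$.

In both cases, using (6) for the second bound,
$$\omega_y+\alpha\gtrsim T^{-s-4}\zeta_y/n,\qquad\langle q_y\Gamma\rangle\lesssim\omega_y+\alpha.\tag{8}$$

*Step 4: from log-loss to squared errors.* Define the linear forms $\varphi_*(q)=q_*$ and $\varphi_y(q)=q_y-\omega_yq_*$ for $y\ne*$. The latter vanish at $g$. For a linear form $\varphi$ put
$$\mathcal E(\varphi)=\varphi(\hat g-g)^2+\varphi(g^S-g)^2,$$
and let
$$Q=\frac1{g_*^2}\Big[\mathcal E(\varphi_*)+n\sum_{y\ne*}\frac{\mathcal E(\varphi_y)}{\omega_y+\alpha}\Big].$$
We claim that
$$J_z\lesssim fT^5(Q+T^{-s}).\tag{9}$$
For $Q\ge1/4$ this follows from (3) and (6).

Suppose $Q<1/4$. Then $\hat g_*,g_*^S\ge g_*/2$. The odds $\hat\omega_y=\max\{\hat g_y,0\}/\hat g_*$ therefore satisfy $|\hat\omega_y-\omega_y|\le2|\varphi_y(\hat g)|/g_*$ for $y\ne*$. Before the replacement step, $\sqrt{\tilde r}$ and $\sqrt{\bar q}$ are the projections of $\sqrt{\hat\omega}$ and $\sqrt\omega$ on the Euclidean unit ball, because $\hat\omega_*=\omega_*=1$. This projection is 1-Lipschitz.

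Considering $a\ge\alpha$ and $a<\alpha$ separately shows that
$$(\sqrt{a'}-\sqrt a)^2\le\frac{2(a'-a)^2}{a+\alpha}+\alpha\qquad(a,a'\ge0).$$
Hence $nH^2(\tilde r,\bar q)\lesssim Q+T^{-s}$. The same argument gives this bound for $nH^2(q^S,\bar q)$.

In particular $nH^2(\tilde r,b)\lesssim T$, so no replacement occurs when $T_0$ is large. Since $H^2(\hat r,\tilde r)\le2d\alpha$, we get $nH^2(q^S,\hat r)\lesssim Q+T^{-s}$. Lemma 1(4) converts this to a bound on the divergence, at the cost of a factor $\log(e+CT^s)\lesssim T$. With $f^S\le2f$, this proves (9).

*Step 5: bias.* For a linear form $\varphi$, let $\hat P_\varphi=\varphi(\hat P_1,\dots,\hat P_d)$. The mean of $\hat P_\varphi(U_x)$ is $P_\varphi(q_x)$, where $P_\varphi(q)=\varphi(q)\mathrm{Mult}(z;q)K(q)$. Every monomial of $P_\varphi$ contains each $q_y$ with $z_y>0$. Levels with $\mathrm{Mult}(z;q_x)=0$ therefore contribute zero almost surely.

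The variable $\varphi(\hat g)$ is a sum of independent terms, one for each level. Its mean is $f\langle\varphi K\rangle$, and its variance is at most $2\sum_x\mathbb E\hat P_\varphi(U_x)^2$. The variable $2\sum_{x\in S}P_\varphi(q_x)$ has the same mean and, by Jensen's inequality, obeys the same variance bound. It differs from $\varphi(g^S)$ by at most $2f\langle|\varphi||K-1|\rangle$. Thus
$$\mathbb E\,\mathcal E(\varphi)\lesssim f^2\langle|\varphi||K-1|\rangle^2+\sum_x\mathbb E\hat P_\varphi(U_x)^2.\tag{10}$$
By (4)–(7),
$$\langle|\varphi_*||K-1|\rangle\lesssim T^{-s},\qquad\langle|\varphi_y||K-1|\rangle\lesssim T^{1-s}\sqrt{\zeta_y}/n.$$
By (8), the first terms in (10) contribute at most $CT^{6-s}$ to $\mathbb EQ$.

*Step 6: variance.* Let $i$ be a multi-index with $0\le i_y\le2s(L_y-1)+1$. Define the count vector $u(i)$ by $u_y=z_y+i_y$ for $y\ne*$ and $u_*=\zeta_*-|i|$. Comparing factorials gives
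$$q_*\mathrm{Mult}(z;q)\,t^i=\kappa_i\,\mathrm{Mult}(u(i);q),$$
where
$$\kappa_i=\frac{\zeta_*}{n+1}\prod_{l=0}^{|i|-1}\Big(1-\frac l{\zeta_*}\Big)^{-1}\prod_{y\ne*}\prod_{l=0}^{i_y-1}\Big(1+\frac l{\zeta_y}\Big).$$
Here $i_y^2\lesssim\zeta_y$, $|i|^2\lesssim\zeta_*$ and $|i|\le\zeta_*/2$, so $\kappa_i\lesssim1$. If $P_\varphi=q_*\mathrm{Mult}(z;q)\sum_ic_it^i$, then $\hat P_\varphi$ equals $c_i\kappa_i$ at $u(i)$ and vanishes elsewhere. So for a level with conditional $q$,
$$\mathbb E\hat P_\varphi(U)^2\lesssim q_*\mathrm{Mult}(z;q)\sum_ic_i^2t^i.\tag{11}$$

The factor $1-(1-A_y^2)^s$ equals $A_y^2$ times a polynomial in $t_y$ whose coefficients have absolute sum at most $2^s$. It therefore has $O(L_y)$ coefficients, each $O(1/L_y)$. After multiplication by $t_y-1$ the coefficients are $O(1/L_y^2)$, because
$$(t_y-1)A_y^2=A_y(t_y^{L_y}-1)/L_y.$$
Put $L=\prod_{y\ne*}L_y$. The sum of squared coefficients is then $O(1/L)$ for $K$, and $O(1/(LL_y^2))$ for $(t_y-1)K$. We now apply (11) with (5) and (6) in three cases.

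- For $\varphi_*$ the polynomial in $t$ is $K$. The sum over $x$ in (10) is $O(f/L)$.
- For wide $y$ the polynomial is $\beta_y(t_y-1)K+(\beta_y-\omega_y)K$. Its exponents are covered by (5), since $L_y\ge2$. By (7), the sum is at most
$$\frac{Cf}L\Big[\frac{\beta_y^2}{L_y^2}+(\beta_y-\omega_y)^2\Big]\lesssim\frac fL\,\frac{T^4\zeta_y}{n^2}\lesssim\frac fL\,\frac{T^4\omega_y}n.$$
- For narrow $y$ the polynomial is $\beta_yt_yK-\omega_yK$, and $K$ does not involve $t_y$. Using $q_*\beta_y^2t_y=\beta_yq_y$ and (8), the sum is at most
$$\frac{Cf}L\big[\beta_y\langle q_y\Gamma\rangle+\omega_y^2\big]\lesssim\frac fL\,\frac{T^4(\omega_y+\alpha)}n.$$

Let $\Theta_z=\prod_{y\ne*}\sqrt{\zeta_y}$. Then $L\ge T^{-2(d-1)}\Theta_z$, and so
$$\mathbb EQ\lesssim T^{6-s}+\frac{T^{2d+2}}{f\,\Theta_z}.$$
Insert this in (9) and sum over good $z$. Since $\sum_zf=m$ and $\sum_z\Theta_z^{-1}\le d\,(2\sqrt{n+1})^{d-1}\lesssim D$, we obtain (2). ∎

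### A.3 Section 5

**Proof of Lemma 2.** Fix values $y,y'$ of positive probability. Let $a=P(Y=y\mid X)$, $\bar a=\mathbb Ea$, $\delta=\sqrt a-\sqrt{\bar a}$ and $\rho=\|\delta\|_6$. Define $a',\bar a',\delta',\rho'$ in the same way from $Y'$.

For $c\ge0$ we have $|\sqrt{\bar a}-c|\le\|\sqrt a-c\|_2$, so $\rho\le2\inf_c\|\sqrt a-c\|_6$. With $\gamma=\mathrm{Cov}(a,a')$, the mutual information is the sum over $(y,y')$ of
$$\bar a\bar a'\,\psi\big(1+\gamma/(\bar a\bar a')\big).$$
It suffices to bound this term by $C\rho^2\rho'^2$. It vanishes if $\rho\rho'=0$. Otherwise put $u=\sqrt{\bar a}/\rho$ and $u'=\sqrt{\bar a'}/\rho'$, and assume by symmetry that $u\le u'$. Hölder's inequality gives
$$|\gamma|\le\|\sqrt a+\sqrt{\bar a}\|_2\,\big\|\delta\delta'(2\sqrt{\bar a'}+\delta')\big\|_2\le2u(2u'+1)\rho^2\rho'^2.$$
Also $\bar a\bar a'=u^2u'^2\rho^2\rho'^2$.

If $u'\ge1$, the inequality $\psi(1+v)\le v^2$ bounds the term by $36\rho^2\rho'^2$. If $u'<1$, the inequality $\psi(1+v)\le2|v|\log(1+|v|)$ bounds it by $12u\log(1+6u^{-3})\rho^2\rho'^2$. Both inequalities hold for $v\ge-1$, and $u\log(1+6u^{-3})$ is bounded on $(0,1]$. ∎

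**Proof of Lemma 3.** Let $Z$ count $n$ labels from $q\sim\pi$, and let $Y,Y'$ be two further labels. The chain rule gives
$$R_n(\pi)-R_{n+1}(\pi)=I(Y;Y'\mid Z)\ge0.$$
Apply Lemma 2 given $Z$, with latent variable $q$ and $c=\sqrt{b_y(Z)}$. By Jensen's inequality, the right side is at most $C(\mathbb EH^6(q,b(Z)))^{2/3}$. This is $O((n+1)^{-2})$ by Lemma 1(2,3). ∎

**Proof of Lemma 4.** Given $X$, the training size $\nu=k_X-1$ is $\mathrm{Bin}(N,p_X)$. Let $V'$ be its binomial deviance, so that $\mathbb Ee^{V'/2}\le2$ by Lemma 1(2). On the event $\Omega=\{\lambda<k_X\le2\lambda\}$, both $\nu$ and $N-\nu$ are at least $\lambda$, and
$$V'=\nu\,\chi\Big(\frac{Np_X}\nu\Big)+(N-\nu)\,\chi\Big(\frac{N(1-p_X)}{N-\nu}\Big).$$
By (1),
$$|\operatorname{logit}p_X-\operatorname{logit}(\nu/N)|\lesssim\sqrt{V'/\lambda}+V'/\lambda.$$

Let $B$ be the interval containing $k_X$, and let $P_x$ be the law of $k_X$ given $X=x$ and $k_X\in B$. For $k,k+1\in B$,
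$$\log\frac{P_X(k+1)}{P_X(k)}=\operatorname{logit}p_X-\log\frac k{N-k+1}=\operatorname{logit}p_X-\operatorname{logit}\frac\nu N+O(\lambda^{-1/2}).$$
Since $|B|-1\le h\sqrt\lambda$, the oscillation $\vartheta$ of $\log P_X$ on $B$ satisfies
$$\vartheta\lesssim h\big(1+\sqrt{V'}+V'/\sqrt\lambda\big).$$
For large $\lambda$ this gives $\mathbb E[(\vartheta e^\vartheta)^6\mathbf 1_\Omega]\lesssim h^6$. Moreover, for every $k\in B$,
$$\big|\sqrt{P_X(k)}-|B|^{-1/2}\big|\le|B|^{-1/2}\vartheta e^\vartheta.$$

Given $X$, $B$ and $Z$, the variables $Y$ and $k_X$ are independent, with laws $q_X$ and $P_X$. Apply Lemma 2 given $(B,Z)$, and then Hölder's inequality. The sum in the statement is at most
$$C\big(\mathbb E[(\vartheta e^\vartheta)^6\mathbf 1_\Omega]\big)^{1/3}\big(\mathbb E[H^6(q_X,b(Z))\mathbf 1_\Omega]\big)^{1/3}\lesssim h^2/\lambda,$$
by Lemma 1(2,3) and $n_B\ge\lambda/2$. ∎

### A.4 Section 6

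**Proof of Theorem 1.** By Proposition 1, the sizes $k_X\le k_0$ contribute $O(k_0^{d+1}/N)=O(N^{-2/3})$. By Lemma 1(1), the sizes that get the add-one rule also contribute $O(N^{-2/3})$. Both target rates are at least $N^{-2/3}$. It remains to bound the regrets on the blocks,
$$\mathrm{Reg}_\lambda(r)=\mathbb E\sum_{x:\,\lambda<k_x\le2\lambda}\frac{k_x}{N+1}\mathrm{KL}(q_x\|r_x)-\sum_{\lambda<k\le2\lambda}w_{k-1}R_{k-1}(\pi^*_{k-1}).$$

*Step 1: combining the experts.* Condition on the sizes, the conditionals and the coins, and fix a fold of the block. Write $r^1_x,r^2_x$ for the pooled and local predictions. Let $Y_{x,1},\dots,Y_{x,j}$ be the last $j$ labels of $x$, and let $\bar r_{x,l}$ be the average formed before $Y_{x,l}$.

Put $\theta_x=k_x/(2\lambda)\le1$. By concavity of $v\mapsto v^{\theta_x}$, each update multiplies the total unnormalised weight by at most $\bar r_{x,l}(Y_{x,l})^{\theta_x}$. The final total is at least the final weight of either expert. So for $i=1,2$,
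$$-\sum_{x,l}\theta_x\log\bar r_{x,l}(Y_{x,l})\le-\sum_{x,l}\theta_x\log r^i_x(Y_{x,l})+\log2.$$

The experts in this fold are fitted on the other fold, so $Y_{x,l}$ is independent of $(\bar r_{x,l},r_x^1,r_x^2)$. Take expectations, subtract the label entropies, and use convexity for the mean over $l$. Adding the two folds gives
$$\mathrm{Reg}_\lambda(r)\le\min_{i=1,2}\mathrm{Reg}_\lambda(r^i)+\frac{C\lambda}{jN}.\tag{12}$$
Define $\eta_\lambda=\lambda/(jN)+(j-1)/\lambda^2$. The choice of $j$ gives $\eta_\lambda\le2\min\{\lambda/N,(N\lambda)^{-1/2}\}$. Summing a geometric series on each side of $\lambda=N^{1/3}$,
$$\sum_\lambda\eta_\lambda\lesssim N^{-2/3}.\tag{13}$$

*Step 2: the exchangeable model.* Condition on the sizes, and put $m_k=\#\{x:k_x\ge k\}$. For a size $k$ in the block, apply Proposition 2 to these $m_k$ levels with $n=k-j$, and average over their conditionals.

The conditionals, coins and first $n+1$ labels are i.i.d. across the group. All terms on the left of Proposition 2 therefore have the same expectation. The expected minimum on the right is at most $m_kR_{k-j}(\pi)$. Put $D_\lambda=\lambda^{(d-1)/2}$. By Lemma 3, a level of size $k$ has
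$$\mathbb E\,\mathrm{KL}(q_x\|r_x^1)\le R_{k-1}(\pi)+\frac{C(j-1)}{\lambda^2}+\frac C\lambda\min\{1,(D_\lambda/m_k)^{7/8}\}.$$
There are $m_k-m_{k+1}$ such levels. Comparison with an integral gives
$$\sum_{k>\lambda:\,m_k>0}(m_k-m_{k+1})\,m_k^{-7/8}\le8m_{\lambda+1}^{1/8}\lesssim(N/\lambda)^{1/8}.$$
Multiply the bound for each level by $k/(N+1)$ and sum over the block. With $\Lambda'=N^{2/(d+1)}$,
$$\mathrm{Reg}_\lambda(r^1)\lesssim\eta_\lambda+\frac1\lambda\min\big\{1,(\lambda/\Lambda')^{7(d+1)/16}\big\}.$$
The exponent is at least $21/16>1$, so the last terms sum over the blocks to $O(1/\Lambda')$. With (12) and (13), this proves part 1.

*Step 3: the general model.* For $\lambda>\Lambda$, Lemma 1(1) gives $\mathrm{Reg}_\lambda(r^2)\lesssim1/\lambda$. These terms sum to $O(1/\Lambda)$.

Let $\lambda\le\Lambda$ and $W=\lceil h\sqrt\lambda\rceil$. Since $W$ is an integer,
$$W-1\le(W-1)^2\le h^2\lambda.\tag{14}$$
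For an interval $B$, let $m_B$ be the size of its group, and let $Z$ be as in Lemma 4. Consider the nonrandom rule $r_B(z)=\mathbb E[q_X\mid Z=z,\,k_X\in B]$. Its risk given $k_X\in B$ is
$$I_B=I(X;Y\mid Z,\,k_X\in B),$$
and $I_B\lesssim1/\lambda$ by Lemma 1(1).

Given the sizes, apply Proposition 2 to the group, with $r_B$ as the comparison rule. The weights $k_x$ within $B$ differ by a factor of at most $1+(W-1)/\lambda\le1+h^2$. Averaging over the sizes gives
$$\mathbb E\sum_{x:\,k_x\in B}\frac{k_x}{N+1}\mathrm{KL}(q_x\|r_x^2)\le(1+h^2)P(k_X\in B)\,I_B+\frac CND_\lambda^{7/8}\,\mathbb Em_B^{1/8}.\tag{15}$$

Since $Y$ is independent of $(Z,k_X)$ given $X$, the chain rule gives
$$I_B=I(Y;k_X\mid Z,\,k_X\in B)+\sum_{k\in B}P(k_X=k\mid k_X\in B)\,R_{n_B}(\pi^*_{k-1}).$$
For $k\in B$ we have $0\le k-1-n_B\le(W-1)+(j-1)$. By Lemma 3 and (14),
$$R_{n_B}(\pi_{k-1}^*)\le R_{k-1}(\pi_{k-1}^*)+C(h^2/\lambda+\eta_\lambda).$$
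By Lemma 4, the first terms on the right of (15) therefore sum to at most the oracle's loss on the block plus $C(h^2/\lambda+\eta_\lambda)$.

There are at most $2\sqrt\lambda/h$ intervals, and $\sum_Bm_B\le(N+1)/\lambda$. By Hölder's inequality, the second terms sum to at most
$$\frac CN\Big(\frac{D_\lambda\sqrt\lambda}h\Big)^{7/8}\Big(\frac N\lambda\Big)^{1/8}=\frac C\lambda\Big(\frac{\lambda^{(d+2)/2}}{Nh}\Big)^{7/8}.$$
Substituting $h=(\lambda/\Lambda)^{2/3}$ and $N=\Lambda^{(d+2)/2}$,
$$\mathrm{Reg}_\lambda(r^2)\lesssim\eta_\lambda+\frac1\lambda\Big[\Big(\frac\lambda\Lambda\Big)^{4/3}+\Big(\frac\lambda\Lambda\Big)^{\frac78(\frac d2+\frac13)}\Big].$$
Both exponents are at least $7/6>1$, so these terms sum over $\lambda\le\Lambda$ to $O(1/\Lambda)$. With (12) and (13), this proves part 2. The last statement of the theorem holds by construction. ∎

**Proof of Theorem 2.** Put $d'=d-1$ in the exchangeable model and $d'=d$ in the general model. For small constants $c_0,c_1\in(0,1)$, chosen in that order, let
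$$m=\max\big\{1,\min\{M,\lfloor c_1N^{d'/(d'+2)}\rfloor\}\big\},\qquad\delta=c_0\sqrt{m/N}.$$
It suffices to prove a lower bound of order $m/N$.

*The populations.* Choose grid points $v_1,\dots,v_m\in[1/(2d),1]^d$ at mutual distance at least $cm^{-1/d'}$. In the exchangeable model choose them in the probability simplex. For independent uniform signs $\tau_i$ put
$$\theta_i=v_i+\tau_i\delta(e_1-e_2).$$
We take $c_0\le1/(4d)$, so all coordinates stay bounded away from zero.

There are $m$ levels, and level $x$ has a type $\iota(x)\in\{1,\dots,m\}$. In the general model $\iota(x)=x$. In the exchangeable model the types are i.i.d. uniform. Set
$$P(X=x,Y=y)=\theta_{\iota(x),y}/S,\qquad S=\sum_x\|v_{\iota(x)}\|_1\asymp m.$$
In both models, $S$ and the popularities $p_x\asymp1/m$ are nonrandom. In the exchangeable model $S=m$ and $p_x=1/m$, and given the signs the $q_x$ are i.i.d. uniform on $\{\theta_1,\dots,\theta_m\}$.

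*Every encoder has loss at least of order $m/N$.* With probability at least $1/e$, level $x$ shares its type with no other level. Condition on such an assignment of types and on all signs except $\tau_{\iota(x)}$.

The two values of this sign give row laws with divergence $O(\delta^2/m)$. The divergence between the laws of the training data is thus $O(c_0^2)$. Fix $c_0$ small enough that their total variation distance is at most $1/2$. The two values of $q_{x,1}$ differ by at least $c\delta$, so the two-point bound and Pinsker's inequality give
$$\mathbb E\,\mathrm{KL}(q_x\|r_x)\ge2\,\mathbb E(q_{x,1}-r_{x,1})^2\gtrsim\delta^2.$$
Averaged over the signs, $\mathrm{eCE}(r)\ge c_2m/N$, where $c_2>0$ does not depend on $c_1$.

*The oracle has much smaller loss.* If $m=1$, its loss is zero. Otherwise fix the signs, and consider the rule that finds the point $v_i$ nearest to $Sz/N$ and predicts $\theta_i/\|\theta_i\|_1$. The oracle does at least as well as this rule.

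Let $Z_x$ be the training count vector of level $x$, and put $\xi=\|SZ_x/N-v_{\iota(x)}\|_2$. Given the types, each coordinate of $Z_x$ is binomial with mean of order $N/m\ge1$. The binomial fourth-moment bound gives $\mathbb E\xi^4\lesssim(m/N)^2$.

The rule has zero loss if it finds the right type. A wrong type requires $\xi\gtrsim m^{-1/d'}$. The selected point is within $2\xi$ of $v_{\iota(x)}$, and all coordinates are bounded below, so the loss is always $O(\xi^2+\delta^2)$. The expected loss on each level is therefore at most
$$Cm^{2/d'}\,\mathbb E\big[\xi^2(\xi^2+\delta^2)\big]\le C'\,\frac mN\cdot\frac{m^{1+2/d'}}N\le C'c_1^{1+2/d'}\,\frac mN.$$
Choose $c_1$ so that this is at most $c_2m/(2N)$. The regret averaged over the signs is then at least $c_2m/(2N)$, so some choice of signs has at least this regret. ∎

**Proof of Corollary 1.** By Lemma 1(1), the add-one rule satisfies
$$\mathrm{Reg}(b)\le\mathrm{eCE}(b)\le(d-1)\,\mathbb E[1/k_X]\le\frac{(d-1)M}{N+1}.$$
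Use this rule when $M/N$ is the smaller term, and the encoder of Theorem 1 otherwise. Theorem 2 gives the matching lower bounds. ∎
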